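\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Smooth Submodular Functions: \\ Lower Bounds and Dimension-Free Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular functions on a box can be minimized globally through a convex problem on measures, which makes them a second family of tractable functions next to convex ones. For smooth convex functions, gradient methods have rates that do not depend on the dimension. We study how much of this survives when convexity is replaced by submodularity. (a) For functions that are smooth in the $\ell_\infty$-norm, every randomized algorithm needs $\varepsilon^{-2}$ queries to reach accuracy $\varepsilon$, up to logarithms, even if it sees all derivatives. This is the square of the convex complexity. (b) A number of gradients that is polynomial in $1/\varepsilon$ and independent of the dimension is nevertheless sufficient. (c) When smoothness is spread evenly over the variables, the $1/\sqrt{t}$ rate of methods based on the greedy algorithm can be improved to $1/t$ and no further, against $1/t^2$ for convex functions. (d) If the diameter of the box is replaced by the distance to the minimizers, no dimension-free rate exists.
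\end{abstract}

\section{Introduction}

A twice differentiable function on $[0,1]^n$ is submodular when its Hessian has non-positive off-diagonal entries. Bach~\cite{bach19} showed that such functions have a convex extension to tuples of probability measures, whose subgradients are given by a greedy algorithm. He deduced that a submodular function which is $1$-Lipschitz for the $\ell_\infty$-norm can be minimized to accuracy $\varepsilon$ with $\tilde O(n^3/\varepsilon^3)$ evaluations.

Much of the value of convexity in large problems comes from a stronger property: for smooth functions, the number of gradients needed is small and independent of $n$. We ask whether the algorithms of~\cite{bach19}, or any others, can be brought to that level.

\paragraph{Known upper bounds.}
Axelrod, Liu and Sidford~\cite{als} reduced the number of evaluations to $\tilde O(n/\varepsilon^6)$, and cutting-plane methods~\cite{lsw} applied to a grid give $\tilde O(n^2/\varepsilon^2)$. Smoothness is used in~\cite{bach18} to allow coarser grids. The number of query points in these bounds is at least linear in $n$. When all partial derivatives are $O(1/n)$, the error bound of~\cite{bach19} is $O(1/\sqrt t)$ after $t$ runs of the greedy algorithm, each of which visits at least $n$ points.

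\paragraph{Known lower bounds.}
For set-functions, exact minimization needs $\Omega(n)$ subgradients~\cite{clsw}, $\Omega(n\log n)$ deterministic evaluations~\cite{cgjs}, and many adaptive rounds~\cite{bs,cck,cgjs}. These results involve no smoothness constraint. The complexity of smooth convex minimization is known~\cite{ny}; in the $\ell_\infty$-norm it is $1/\varepsilon$ up to a logarithm~\cite{gn}. Lower bounds for stationary points of non-convex functions~\cite{cdhs,acdfsw} hide a function behind a random rotation, which destroys submodularity. We know of no earlier result that separates smooth submodular from smooth convex minimization in high dimension.

\medskip
The contributions are as follows, with the resulting complexities collected in Table~\ref{tab}.
\begin{itemize}
\item[--] Section~\ref{sec:local} contains the main result: after $t$ local queries, the error on smooth submodular functions is at least of order $1/(\sqrt t\log^2 t)$, whereas the Frank-Wolfe method achieves $1/t$ on convex functions. The construction places $\sqrt t$ hard problems along a chain, in such a way that each may use the whole smoothness budget.

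\item[--] Section~\ref{sec:chain} proves a lower bound of order $1/t$ for a smaller class of functions and for an oracle that contains the greedy algorithm. It also rules out dimension-free bounds in terms of the distance to the minimizers.

\item[--] Section~\ref{sec:algo} shows that the extension of~\cite{bach19} becomes smooth once a small uniform density is added to each measure. This gives dimension-free algorithms, one of which matches the bound of Section~\ref{sec:chain} up to a constant.
\end{itemize}

Beyond elementary convex analysis, the proofs use Hoeffding's inequality for sampling without replacement~\cite{hoeffding} and the fact that partial minimization preserves submodularity~\cite{topkis}. The letters $c$ and $C$ denote positive universal constants.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
 & convex, & submodular, & submodular, \\
 & gradient calls & gradient calls & chain calls \\ \hline
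$L$-smooth & $O(\kappa)$ & $\Omega(\kappa^2/\log^4\kappa)$, \ $O(\kappa^6)$ & $\Omega(\kappa)$, \ $O(\kappa^3)$ \\
evenly $L$-smooth & $O(\sqrt\kappa)$ & $\Omega(\kappa)$, \ $O(\kappa^3)$ & $\Theta(\kappa)$
\end{tabular}
\caption{Number of calls needed for accuracy $\varepsilon$, in the worst case over the dimension, with $\kappa=L/\varepsilon$. The convex column is classical.}
\label{tab}
\end{table}

\section{Smooth submodular functions}

Let $\X=[0,1]^n$. All functions $H:\X\to\rb$ below are continuously differentiable, and $H^\ast$ denotes the minimal value.

\subsection{Definition}

The function $H$ is \emph{submodular} if $H(x)+H(y)\geqslant H(\min\{x,y\})+H(\max\{x,y\})$ for all $x,y\in\X$. Equivalently, $\partial_iH$ is non-increasing in $x_j$ for all $j\neq i$. We call $H$ \emph{$L$-smooth} if
$$
\|\nabla H(x)-\nabla H(y)\|_1\leqslant L\|x-y\|_\infty \quad\text{for all } x,y\in\X,
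$$
and \emph{evenly $L$-smooth} if it satisfies the stronger condition
$$
|\partial_iH(x)-\partial_iH(y)|\leqslant \frac Ln\|x-y\|_\infty \quad\text{for all } i \text{ and all } x,y\in\X .
$$
The first condition is the analogue for gradients of the Lipschitz assumption of~\cite{bach19}. The second implies that $\nabla H$ is $(L/n)$-Lipschitz for the Euclidean norm: after mollification, the Hessian is a symmetric matrix whose absolute row sums are at most $L/n$.

\paragraph{Convex rates.}
For convex $L$-smooth functions, the Frank-Wolfe method has error $O(L/t)$ after $t$ gradients~\cite{jaggi}. Since $\X$ has squared Euclidean diameter $n$, accelerated gradient descent has error $O(L/t^2)$ for convex evenly $L$-smooth functions~\cite{nesterov}.

\paragraph{Oracles.}
An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree near $x$. It may thus return the value and all derivatives. The \emph{gradient oracle} returns $H(x)$ and $\nabla H(x)$. The \emph{chain oracle} receives a totally ordered subset of $\X$, possibly infinite, and returns $H$ and $\nabla H$ at all of its points. One run of the greedy algorithm of~\cite{bach19}, on any grid, costs one chain call. Algorithms may be randomized and have unlimited computing power. Their output is denoted by $\hat x$.

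\subsection{Examples}

\begin{itemize}
\item[--] \textbf{Energies on graphs}: let $H(x)=\frac1n\sum_i f_i(x_i)+\frac1n\sum_{(i,j)\in E}\varphi_{ij}(x_i-x_j)$, on a graph of maximal degree $d$, with $|f_i''|\leqslant1$ and $0\leqslant\varphi_{ij}''\leqslant1$. Then $H$ is submodular and evenly $(1+2d)$-smooth.

\item[--] \textbf{Soft maxima}: the function $\log\sum_i a_ie^{x_i}$ is submodular and $2$-smooth for all positive weights $a_i$. When a few weights dominate, the curvature sits on a few variables, which even smoothness does not allow.
\end{itemize}

\section{Lower bound for local oracles}
\label{sec:local}

We split the variables into ordered groups. In each group, one term rewards setting a hidden set of variables to one, and another rewards setting a second hidden set to zero. Both rewards can be collected only if the two sets are disjoint, which happens in a single group.

Each reward is a smoothed minimum with staggered offsets, as in~\cite{gn}. A query then reveals few members of a hidden set, much as in the subgradient lower bound of~\cite{clsw}. Such terms have large curvature. We multiply them by gates, so that at most two of them contribute this curvature at any point. Gates serve a similar purpose for a noise budget in~\cite{acdfsw}; here they must also preserve submodularity.

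\subsection{Smooth conjunctions}

We write $\|\nabla^2 f\|_1$ for the sum of the absolute values of all second derivatives of $f$. For an integer $q\geqslant3$ and a vector $z$ with $N\leqslant2^q$ components, let
$$
P(z)=\Big(1-\sum_{l=1}^N(1-z_l)_+^q\Big)_+^3 ,
$$
with $P=1$ when $N=0$. This function takes values in $[0,1]$. It vanishes if some $z_l\leqslant0$, and components $z_l\geqslant1$ can be deleted without changing it.

\begin{lemma}[Smooth conjunction]
\label{lem:P}
The function $P$ is twice continuously differentiable and non-decreasing, with non-negative cross-derivatives. Moreover, $\|\nabla P\|_1\leqslant6q$ and $\|\nabla^2P\|_1\leqslant36q^2$.
\end{lemma}
\begin{proof}
Let $a_l=(1-z_l)_+$ and $b=(1-\sum_la_l^q)_+$. Then $\partial_lP=3qb^2a_l^{q-1}$ and
$$
\partial_k\partial_lP=6q^2b\,a_k^{q-1}a_l^{q-1}-3q(q-1)b^2a_l^{q-2}\,1_{k=l}.
$$
If $b>0$, H\"older's inequality gives $\sum_la_l^{q-j}\leqslant N^{j/q}\leqslant2^j$ for $j=1,2$. The bounds follow.
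\end{proof}

Let $G$ be a group of $m$ variables, with $m^2\leqslant 2^q$, and let $\omega=1/(20m)$. A \emph{cell} of $G$ is a pair $(i,j)\in G\times\{1,\dots,m\}$, and its \emph{height} at $x$ is $x_i+j\omega$. For a set $A$ of cells, define
$$
S_A(x)=20\int_{11/20}^{12/20}P\bigg(\Big(\frac{x_i+j\omega-u}{\omega}\Big)_{(i,j)\in A}\bigg)du .
$$
Like $P$, this function takes values in $[0,1]$, is non-decreasing, and has non-negative cross-derivatives.

\begin{lemma}[Smoothed minimum]
\label{lem:S}
Let $v$ be the smallest height at $x$ of a cell of $A$, with $v=+\infty$ if $A$ is empty.
\begin{itemize}
\item[(a)] $S_A(x)=0$ if $x_i\leqslant1/2$ for some $(i,j)\in A$, and $S_A(x)=1$ if $x_i\geqslant3/5$ for all $i\in G$.
\item[(b)] Adding or removing cells of height greater than $v+\omega$ does not change $S_A$ near $x$.
\item[(c)] $\|\nabla S_A\|_1\leqslant Cq$ and $\|\nabla^2S_A\|_1\leqslant Cq^2m$.
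\end{itemize}
\end{lemma}
\begin{proof}
In the first case of (a), one argument of $P$ is non-positive for every $u$. In the second, all arguments are at least one.

The integrand vanishes unless $u<v$, and then cells higher than $v+\omega$ have arguments larger than one. These cells remain more than $\omega$ above the lowest cell of $A$ in a neighborhood of $x$, which proves (b).

The derivatives of the integrand vanish unless $v-\omega<u<v$. Lemma~\ref{lem:P} thus gives $\|\nabla S_A\|_1\leqslant20\omega\cdot6q/\omega$ and $\|\nabla^2S_A\|_1\leqslant20\omega\cdot36q^2/\omega^2$.
\end{proof}

\subsection{A chain of hidden problems}

Take $R\geqslant m\geqslant 3$ disjoint groups $G_1,\dots,G_R$ of $m$ variables each, and let $q=\lceil\log_2(Rm)\rceil$. Given sets $A_r^+$ and $A_r^-$ of cells of $G_r$, define
\begin{align*}
U_r(x)&=P\big((4x_i-3)_{i\in G_1\cup\dots\cup G_{r-1}}\big)\,S_{A_r^+}(x),\\
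V_r(x)&=P\big((1-4x_i)_{i\in G_{r+1}\cup\dots\cup G_R}\big)\,S_{A_r^-}(\mathbf 1-x),
\end{align*}
where $\mathbf 1$ is the vector of all ones, and
\begin{equation}
\label{eq:H}
H(x)=-\frac1R\sum_{r=1}^R\big[U_r(x)+V_r(x)\big].
\end{equation}
We call the first factors of $U_r$ and $V_r$ their \emph{gates}. A point $x$ \emph{activates} $(r,+)$ if $G_r$ is the first group with a coordinate smaller than $3/4$. It activates $(r,-)$ if $G_r$ is the last group with a coordinate larger than $1/4$. Every point activates at most two pairs.

\begin{proposition}[Properties of the hard function]
\label{prop:H}
The function in Eq.~(\ref{eq:H}) has the following properties.
\begin{itemize}
\item[(a)] If $x$ does not activate $(r,+)$, then near $x$ the function $U_r$ equals its gate, whatever $A_r^+$ is. The same holds for $(r,-)$, $V_r$ and $A_r^-$.
\item[(b)] $H$ is submodular and $Cq^2$-smooth.
\item[(c)] If, for some $r$, no variable appears in both $A_r^+$ and $A_r^-$, then $H^\ast\leqslant-1-1/R$.
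\item[(d)] Assume that $A_{r'}^+\cap A_{r'}^-\neq\varnothing$ for all $r'\neq r$. If $H(x)<-1$, then $x_i>3/4$ in all groups before $G_r$ and $x_i<1/4$ in all groups after $G_r$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) If an earlier group has a coordinate below $3/4$, the gate vanishes near $x$. Otherwise all coordinates of $G_r$ are at least $3/4$, and $S_{A_r^+}=1$ near $x$. The case of $V_r$ is symmetric.

(b) The two factors of $U_r$ are non-negative and non-decreasing, with non-negative cross-derivatives. By the product rule, $U_r$ has non-negative cross-derivatives. So does $V_r$, whose factors are both non-increasing. Hence $H$ is submodular.

By (a) and Lemma~\ref{lem:P}, at any point all but two of the $2R$ terms have Hessians of norm at most $Cq^2$. By Lemma~\ref{lem:S}(c), the other two have Hessians of norm at most $Cq^2m$. Since $m\leqslant R$, we get $\|\nabla^2H\|_1\leqslant Cq^2$.

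(c) Set to one all groups before $G_r$ and all variables appearing in $A_r^+$, and set the rest to zero. Then $U_1=\dots=U_r=1$ and $V_r=\dots=V_R=1$.

(d) For $r'\neq r$, Lemma~\ref{lem:S}(a) applied to a common cell shows that $U_{r'}(x)=0$ or $V_{r'}(x)=0$. Thus $H(x)<-1$ requires both $U_r(x)$ and $V_r(x)$, and hence both gates, to be positive.
\end{proof}

\subsection{Information revealed by a query}

\begin{theorem}[Lower bound for local oracles]
\label{theo:local}
Let $t\geqslant2$, $n\geqslant2^{14}t$ and $L>0$. For every randomized algorithm making at most $t$ calls to a local oracle, there is an $L$-smooth submodular function $H$ on $[0,1]^n$ such that, with probability at least $1/2$,
$$
H(\hat x)-H^\ast\geqslant\frac{cL}{\sqrt t\,\log^2t}.
$$
\end{theorem}
\begin{proof}
Let $\nu=\lceil\sqrt t\,\rceil$ and $R=m=64\nu$. Then $Rm\leqslant n$, and the remaining variables are unused. We define a distribution on instances and bound the success probability of any deterministic algorithm. Averaging over the random bits then handles randomized algorithms.

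\medskip\noindent
\emph{(1) Random instances.} All choices below are independent. Each variable gets a uniform sign, and each cell is \emph{marked} with probability $1/m$. Let $\bar A_r^\pm$ be the set of marked cells of $G_r$ whose variable has sign $\pm$. In each group we also draw a uniform cell $\xi_r$.

Let $H_0$ be the function in Eq.~(\ref{eq:H}) with $A_r^\pm=\bar A_r^\pm\cup\{\xi_r\}$ for all $r$. Let $H_r$ be the same function, except that $\xi_r$ is not added in group $r$. The instance is $H_r$ for a uniform $r\in\{1,\dots,R\}$. The algorithm \emph{succeeds} if $H_r(\hat x)<-1$. By Proposition~\ref{prop:H}(c), its error is otherwise at least $1/R$.

\medskip\noindent
\emph{(2) Scans.} Fix $r$, condition on the data of all other groups, and consider the run on $H_r$. By Proposition~\ref{prop:H}(a), an answer depends on the data of group $r$ only if the query $x$ activates $(r,+)$ or $(r,-)$. For each such activation we expose data by a \emph{scan}.

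For $(r,+)$, the scan visits the cells of $G_r$ by increasing height at $x$, until it meets a cell of $\bar A_r^+$, of height $v$ say, or runs out of cells. In a second phase, it visits the remaining cells of height at most $v+\omega$, of which there are at most two per variable. For $(r,-)$ we use $\mathbf 1-x$ and $\bar A_r^-$ instead.

Visiting a cell reveals whether it is marked. If it is, we \emph{disclose} its variable, that is, we reveal the sign of that variable and all of its marks. By Lemma~\ref{lem:S}(b), the exposed data determine the oracle's answer.

\medskip\noindent
\emph{(3) Few cells are visited.} Given the past, the signs of undisclosed variables and the marks of their unvisited cells still have their original independent distributions.

In the first phase of a scan, each disclosure ends the phase with probability $1/2$, so at most two variables are disclosed in expectation. The second phase visits at most $2m$ cells, so it also discloses at most two variables in expectation. The number $D$ of variables disclosed by the first $\nu$ scans therefore satisfies $\mathbb E D\leqslant4\nu$.

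Each first visit to a cell of an undisclosed variable causes a disclosure with probability $1/m$, so the expected number of such visits is $m\,\mathbb ED$. All other visited cells belong to disclosed variables, which have $mD$ cells. The first $\nu$ scans thus visit at most $8m\nu$ distinct cells in expectation.

Let $E_r$ be the event that $\xi_r$ is among these cells. The run on $H_r$ is independent of $\xi_r$, which is uniform among $m^2$ cells. Hence $\mathbb P(E_r)\leqslant8\nu/m$.

\medskip\noindent
\emph{(4) Comparison with $H_0$.} Let $N_r$ be the number of activations of $(r,+)$ and $(r,-)$ in the run on $H_0$. Suppose that $E_r$ fails and $N_r\leqslant\nu$. Lemma~\ref{lem:S}(b) and induction on the queries show that the runs on $H_0$ and $H_r$ coincide, and so have the same output.

Since $\sum_rN_r\leqslant2t$, at most $2t/\nu$ indices have $N_r>\nu$. Moreover, the output of the run on $H_0$ satisfies the conclusion of Proposition~\ref{prop:H}(d) for at most two indices $r$. Indeed, a group lying strictly between two such indices would have its coordinates both above $3/4$ and below $1/4$. The success probability is therefore at most
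\begin{equation}
\label{eq:success}
\frac{8\nu}{m}+\frac{2t}{\nu R}+\frac2R\leqslant\frac18+\frac1{32}+\frac1{32}<\frac12 .
\end{equation}
Multiplying the instances by $L/(Cq^2)$ makes them $L$-smooth, and the error becomes at least $L/(Cq^2R)$. We conclude from $R=O(\sqrt t)$ and $q=O(\log t)$.
\end{proof}

The dimension in Theorem~\ref{theo:local} is only linear in $t$. Any bound of the form $O(n^a(L/\varepsilon)^b)$ on the number of local queries must therefore have $2a+b\geqslant2$.

\paragraph{Higher-order smoothness.}
No fixed order of smoothness restores the rate $1/t$. Fix $p\geqslant1$, and require the absolute values of all derivatives of order $p+1$ to sum to at most $L$. Replace the outer exponent in $P$ by $p+2$, take $q\geqslant p+2$, and set $\nu=\lceil t^{1/(p+1)}\rceil$, $m=64\nu$ and $R=m^p$. The computations above bound the derivatives of order $j\leqslant p+1$ of $P$ by $O_p(q^j)$ and those of $S_A$ by $O_p(q^jm^{j-1})$, for $j\geqslant1$. Hence the derivatives of order $p+1$ of $H$ sum to $O_p(q^{p+1})$, and Eq.~(\ref{eq:success}) still holds. The error is then $\Omega_p(L\,t^{-p/(p+1)}/\log^{p+1}t)$.

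\section{Lower bounds for chain oracles}
\label{sec:chain}

In Section~\ref{sec:local} the order of the groups is known, and one chain visits all of them. To resist chain calls, we hide a path of blocks that must be discovered one after the other. Hidden layers of this type are used for set-functions in~\cite{bs,cck}. To obtain a smooth function, we couple the blocks through auxiliary variables, with a small total-variation penalty that makes all undiscovered blocks behave identically.

\subsection{A hidden path of blocks}

Throughout this section, $n$ is larger than a universal constant, and $k$ and $T$ are integers with
\begin{equation}
\label{eq:range}
4\leqslant k\leqslant n^{1/10},\qquad 2\leqslant T\leqslant\frac{k\log n}{40}.
\end{equation}
Let $N_1=n$. For $b\leqslant T$, let $n_b=\lceil N_b/k\rceil$ and $N_{b+1}=N_b-n_b$, and set $n_{T+1}=N_{T+1}$. As long as $N_b\geqslant k$, we have $N_{b+1}\geqslant(1-2/k)N_b\geqslant e^{-4/k}N_b$. Hence
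$$
n_{T+1}\geqslant ne^{-4T/k}\geqslant n^{9/10},\qquad n_1\geqslant\dots\geqslant n_T\geqslant n^{4/5}.
$$
Set $\tau=1/(200k)$ and $\lambda=n^{2/3}$. Since $T\leqslant n^{1/10}\log n$, for large $n$ we have
\begin{equation}
\label{eq:lambda}
\lambda(T+1)\leqslant n^{4/5}/400\leqslant\tau n_{T+1}/2 .
\end{equation}

Partition the variables into blocks $B_1,\dots,B_{T+1}$ of sizes $n_1,\dots,n_{T+1}$, and let $\bar x_b$ be the mean of $x$ over $B_b$. For $y\in\rb^{T+1}$, with the convention $y_0=0$, define
$$
\Phi(x,y)=\sum_{b=1}^{T+1}\bigg\{\sum_{i\in B_b}\Big[\tfrac12y_b^2+\big(\tfrac12-\tau-y_b\big)x_i\Big]+e_b(y_b-y_{b-1})\bigg\},
$$
where
$$
e_b(d)=\lambda b|d|+\frac{n_b}{20}\Big(d-\frac1{10}\Big)_+1_{b\leqslant T}.
$$
We call the last term the \emph{hinge}; the last block has none. The hard function is $H(x)=\frac1n\min_y\Phi(x,y)$.

Since $\Phi$ is strongly convex in $y$, the minimizer $y(x)$ is unique, and $n\,\partial_iH(x)=\frac12-\tau-y_b(x)$ for $i\in B_b$. The minimizer is characterized by the existence of subgradients $f_b\in\partial e_b(y_b-y_{b-1})$, with $f_{T+2}=0$, such that
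\begin{equation}
\label{eq:kkt}
n_b(y_b-\bar x_b)+f_b-f_{b+1}=0\qquad\text{for all } b .
\end{equation}

\begin{proposition}[Properties of the path function]
\label{prop:path}
\mbox{}
\begin{itemize}
\item[(a)] $H$ is submodular and evenly $1$-smooth.
\item[(b)] If $y_T(x)=y_{T+1}(x)$, then $H(x)\geqslant0$.
\item[(c)] $H^\ast\leqslant-n_{T+1}/(400kn)$, and every minimizer vanishes outside $B_{T+1}$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The function $\Phi$ is jointly submodular: it is a sum of separable terms, terms $-x_iy_b$, and convex functions of differences. Hence $H$ is submodular.

Let $d=\|x-x'\|_\infty$, and use primes for the quantities at $x'$. Suppose that $\{b:y_b-y_b'>d\}$ is non-empty, and let $\{b_1,\dots,b_2\}$ be a maximal interval in it. By monotonicity of subgradients, $f_{b_1}\geqslant f'_{b_1}$ and $f_{b_2+1}\leqslant f'_{b_2+1}$. Summing Eq.~(\ref{eq:kkt}) over the interval gives
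$$
0<\sum_{b=b_1}^{b_2}n_b\big[(y_b-y_b')-(\bar x_b-\bar x_b')\big]=(f_{b_2+1}-f'_{b_2+1})-(f_{b_1}-f'_{b_1})\leqslant0,
$$
a contradiction. By symmetry, $\|y(x)-y(x')\|_\infty\leqslant d$.

(b) The minimum over $x_i\in[0,1]$ of the square bracket in $\Phi$ is
$$
W(y_b)=\min\big\{\tfrac12y_b^2,\ \tfrac12(1-y_b)^2-\tau\big\}\geqslant-\tau .
$$
When $y_b\leqslant2/5$, it equals $\frac12y_b^2$ and is attained only at $x_i=0$.

We claim that $\Phi(x,y)\geqslant0$ whenever $y_b>2/5$ for some $b\leqslant T$. Take the first such $b$. The brackets of earlier blocks are non-negative, and the others sum to at least $-\tau N_b\geqslant-n_b/200$. If $y_{b-1}\leqslant1/5$, the hinge in $e_b$ is at least $n_b/200$. Otherwise $b\geqslant2$ and $y_{b-1}\in(1/5,2/5]$, so block $b-1$ contributes at least $n_{b-1}/50\geqslant n_b/50$. This proves the claim.

If $y_T=y_{T+1}$, either the claim applies, or all $y_b$ are at most $2/5$ and every term of $\Phi$ is non-negative.

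(c) At the indicator vector of $B_{T+1}$ and $y=(0,\dots,0,1)$, we have $\Phi=-\tau n_{T+1}+\lambda(T+1)$. The bound follows from Eq.~(\ref{eq:lambda}). By the claim, a minimizer of $\Phi$ has $y_b\leqslant2/5$ for all $b\leqslant T$, and thus $x_i=0$ on these blocks.
\end{proof}

\subsection{One block per chain}

For $1\leqslant r\leqslant T-1$, let $H_r$ be defined like $H$, with the constraint $y_{r+1}=\dots=y_{T+1}$. This function depends on the partition only through $B_1,\dots,B_r$. We say that $x$ is \emph{$r$-balanced} if the means $\bar x_r,\dots,\bar x_{T+1}$ differ pairwise by at most $\zeta=\lambda/n=n^{-1/3}$.

\begin{lemma}[Fusion of undiscovered blocks]
\label{lem:fusion}
If $x$ is $r$-balanced, then $y_{r+1}(x)=\dots=y_{T+1}(x)$. In particular, $H(x)=H_r(x)\geqslant0$ and $\nabla H(x)=\nabla H_r(x)$.
\end{lemma}
\begin{proof}
Let $y$ solve the constrained problem, let $z$ be the common value of $y_{r+1},\dots,y_{T+1}$, and let $\bar x$ be the mean of $x$ over the corresponding blocks. There are subgradients $f_1,\dots,f_{r+1}$ such that Eq.~(\ref{eq:kkt}) holds for $b\leqslant r$, and $f_{r+1}=N_{r+1}(\bar x-z)$.

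Suppose that $z-y_r\geqslant1/10$. Then $f_{r+1}\geqslant0$, so that $z\leqslant\bar x$ and $y_r\geqslant\bar x_r-f_r/n_r$. As $f_r\leqslant n_r/20+\lambda r$, we get $z-y_r\leqslant\zeta+1/20+\lambda r/n_r<1/10$, a contradiction. The hinge in $e_{r+1}$ is therefore inactive, and $|f_{r+1}|\leqslant\lambda(r+1)$.

For $b\geqslant r+2$, define
$$
f_b=\sum_{a\geqslant b}n_a(\bar x_a-z)=\frac{N_b}{N_{r+1}}f_{r+1}+\sum_{a\geqslant b}n_a(\bar x_a-\bar x).
$$
Then $|f_b|\leqslant\lambda(r+1)+\zeta n\leqslant\lambda b$, that is, $f_b\in\partial e_b(0)$. Moreover, Eq.~(\ref{eq:kkt}) now holds for all $b$, so $y=y(x)$. Non-negativity follows from Proposition~\ref{prop:path}(b).
\end{proof}

\begin{theorem}[Lower bounds for chain oracles]
\label{theo:chain}
Let $t\geqslant1$, $L>0$ and $n\geqslant\max\{C,(t+3)^{10}\}$. Consider any randomized algorithm making at most $t$ chain calls. Each of the following holds, with probability at least $1/2$, for some evenly $L$-smooth submodular function.
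\begin{itemize}
\item[(a)] $H(\hat x)-H^\ast\geqslant cL/t$.
\item[(b)] Provided that $t\geqslant\log n$,
$$
H(\hat x)-H^\ast\geqslant c\,\frac Ln\,\varrho^2\,\frac{\log n}{t},
$$
where $\varrho>0$ is the largest Euclidean norm of a minimizer.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $L=1$. Let $T=t+2$, let $k$ satisfy Eq.~(\ref{eq:range}), and draw the partition uniformly at random. Fix the random bits of the algorithm, and regard its output as a call number $t+1$.

Consider a simulated run in which call $r$ is answered with $H_r$. The $r$-th chain then depends only on $B_1,\dots,B_{r-1}$. Given these blocks, each $B_b$ with $b\geqslant r$ is a uniform subset, of size at least $n^{4/5}$, of the remaining variables. For a fixed $x$, Hoeffding's inequality shows that $\bar x_b$ is within $\zeta/4$ of the mean over all remaining variables, except with probability $2\exp(-n^{2/15}/8)$.

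On a chain, the $\ell_1$-distance between two points is the difference of their coordinate sums. The chain thus has a $(\zeta/4)$-net for the $\ell_1$-norm with at most $4n/\zeta+1$ points. We take a union bound over this net, over $b$ and over $r$. With probability at least $1/2$, for every $r\leqslant t+1$, all points of the $r$-th chain are $r$-balanced.

On this event, Lemma~\ref{lem:fusion} shows that the true and simulated runs coincide and that $H(\hat x)\geqslant0$. By Proposition~\ref{prop:path}(c), the error is then at least $n_{T+1}/(400kn)$. By averaging, some fixed partition achieves this with probability at least $1/2$ over the random bits.

For (a), take $k=t+3$, so that $n_{T+1}\geqslant e^{-4}n$. For (b), take $k=\lceil40T/\log n\rceil\leqslant240\,t/\log n$, and use $\varrho^2\leqslant n_{T+1}$. Both choices satisfy Eq.~(\ref{eq:range}) when $\log n\geqslant40$.
\end{proof}

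For convex functions, accelerated gradient descent started at the origin has error $O((L/n)\varrho^2/t^2)$. Statement (b) shows that for submodular functions no bound $(L/n)\varrho^2\,\psi(t)$ with $\psi(t)\to0$ can hold in all dimensions.

\section{Dimension-free optimization on measures}
\label{sec:algo}

Following~\cite{bach19}, we represent a measure on $[0,1]$ by its reversed cumulative distribution function. Let $\K$ be the convex set of tuples $\rho=(\rho_1,\dots,\rho_n)$ of non-increasing functions from $[0,1]$ to $[0,1]$. We write $\langle w,\rho\rangle=\sum_i\int_0^1w_i\rho_i$, and use the corresponding norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

The extension of~\cite{bach19} is not smooth, because inverse cumulative functions may jump. We fix $\delta\in(0,1/2]$ and add $\delta$ times the Lebesgue measure to each measure. For $\rho\in\K$, let
$$
\theta_i(s)=\rho_i(s)+\delta(1-s),\qquad x_i(u)={\rm Leb}\{s:\theta_i(s)>u\},\quad u\in[0,1+\delta].
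$$
Then $x_i(\theta_i(s))=s$. The curve $x(\cdot)$ is a chain that decreases from $\mathbf 1$ to $0$, and it is $(1/\delta)$-Lipschitz for the $\ell_\infty$-norm. The image of the Lebesgue measure under $\theta_i$ has density $-x_i'\leqslant1/\delta$. We define
$$
F(\rho)=\int_0^{1+\delta}H(x(u))\,du,\qquad w_i(s)=\partial_iH\big(x(\theta_i(s))\big).
$$
The function $w=w(\rho)$ is the continuous form of the output of the greedy algorithm, and costs one chain call. Tildes denote the same objects for a second element $\tilde\rho\in\K$.

\subsection{Smoothness of the extension}

\begin{proposition}[Convexity and smoothness]
\label{prop:smooth}
Let $H$ be submodular and $L$-smooth, and let $D=F(\tilde\rho)-F(\rho)-\langle w,\tilde\rho-\rho\rangle$. Then
$$
0\leqslant D\leqslant\frac{5L}{\delta^2}\|\tilde\rho-\rho\|_\infty^2 .
$$
If $H$ is evenly $L$-smooth, then also $D\leqslant\frac{2L}{n\delta}\|\tilde\rho-\rho\|_2^2$.
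\end{proposition}
\begin{proof}
The bound $D\geqslant0$ is the greedy argument of~\cite{bach19}. For $z\in\X$, integrate along the curve $\min\{z,x(u)\}$ and substitute $u=\theta_i(s)$:
$$
H(z)-H(0)=\sum_i\int_0^{z_i}\partial_iH\big(\min\{z,x(\theta_i(s))\}\big)ds\geqslant\sum_i\int_0^{z_i}w_i(s)\,ds .
$$
The inequality comes from submodularity, and it is an equality when $z$ lies on the curve $x(\cdot)$. Taking $z=\tilde x(u)$ and integrating over $u$ gives $F(\tilde\rho)\geqslant(1+\delta)H(0)+\langle w,\tilde\theta\rangle$, with equality when $\tilde\rho=\rho$. Hence $D\geqslant0$. Exchanging $\rho$ and $\tilde\rho$ gives $D\leqslant\langle\tilde w-w,\tilde\rho-\rho\rangle$.

Let $g(u)=\nabla H(x(u))$ and $\tilde g(u)=\nabla H(\tilde x(u))$. We write $\tilde w-w=a+b$, with
$$
a_i(s)=g_i(\tilde\theta_i(s))-g_i(\theta_i(s)),\qquad b_i(s)=(\tilde g_i-g_i)(\tilde\theta_i(s)).
$$
Let $\alpha=\|\tilde\theta-\theta\|_\infty$. Since $\|g'(u)\|_1\leqslant L/\delta$ almost everywhere,
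\begin{equation}
\label{eq:shift}
\|a\|_1\leqslant\sum_i\int_0^{1+\delta}|g_i'(u)|\ {\rm Leb}\{s:|\theta_i(s)-u|\leqslant\alpha\}\,du\leqslant\frac{3L\alpha}{\delta^2}.
\end{equation}
Moreover, $\|\tilde x(u)-x(u)\|_\infty\leqslant\alpha/\delta$, so $\|b\|_1\leqslant\frac1\delta\int\|\tilde g-g\|_1du\leqslant\frac{3L\alpha}{2\delta^2}$. This proves the first upper bound.

In the evenly smooth case, each $g_i$ is $L/(n\delta)$-Lipschitz, so $\|a\|_2\leqslant\frac L{n\delta}\|\tilde\rho-\rho\|_2$. Next, by Fubini's theorem and the inequality $\theta_i(s')\leqslant\theta_i(s)-\delta(s'-s)$ for $s<s'$,
$$
\int(x_i-\tilde x_i)_+^2\,du=2\iint_{s<s'}\big(\theta_i(s')-\tilde\theta_i(s)\big)_+ds\,ds'\leqslant\frac1\delta\int(\rho_i-\tilde\rho_i)_+^2\,ds .
$$
Together with the symmetric inequality, this yields
$$
\|b\|_2^2\leqslant\frac1\delta\int\|\tilde g-g\|_2^2\,du\leqslant\frac{L^2}{n^2\delta}\int\|\tilde x-x\|_2^2\,du\leqslant\frac{L^2}{n^2\delta^2}\|\tilde\rho-\rho\|_2^2,
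$$
and the second upper bound follows.
\end{proof}

The added density costs only $O(\delta L)$, however large the gradient of $H$ may be. Let $x^\ast$ minimize $H$, and let $\rho^\ast_i$ be the indicator function of $[0,x_i^\ast]$.

\begin{lemma}[Rounding]
\label{lem:round}
If $H$ is submodular and $L$-smooth, then for all $\rho\in\K$,
$$
(1-\delta)\Big(\min_uH(x(u))-H^\ast\Big)\leqslant F(\rho)-F(\rho^\ast)+\delta L .
$$
\end{lemma}
\begin{proof}
For $v\in[0,1]$, let $a=x(\delta(1-v))$ and $b=x(1+\delta(1-v))$, so that $b\leqslant v\mathbf 1\leqslant a$. The point $a+b-v\mathbf 1$ lies in $\X$, and smoothness gives
$$
H(a)+H(b)\geqslant H(a+b-v\mathbf 1)+H(v\mathbf 1)-L\geqslant H^\ast+H(v\mathbf 1)-L .
$$
For $\rho^\ast$, the corresponding points are $\max\{x^\ast,v\mathbf 1\}$ and $\min\{x^\ast,v\mathbf 1\}$. By submodularity, their values sum to at most $H^\ast+H(v\mathbf 1)$. The curve of $\rho^\ast$ equals $x^\ast$ on $[\delta,1]$. Integrating over $v$ gives $F(\rho)-F(\rho^\ast)\geqslant\int_\delta^1[H(x(u))-H^\ast]\,du-\delta L$.
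\end{proof}

\subsection{Convergence rates}

\begin{theorem}[Dimension-free rates]
\label{theo:upper}
Let $H$ be submodular and $\kappa=L/\varepsilon\geqslant1$. A deterministic algorithm finds $\hat x$ with $H(\hat x)-H^\ast\leqslant\varepsilon$ using:
\begin{itemize}
\item[(a)] $O(\kappa)$ chain calls, or $O(\kappa^3)$ gradient calls, if $H$ is evenly $L$-smooth;
\item[(b)] $O(\kappa^3)$ chain calls, or $O(\kappa^6)$ gradient calls, if $H$ is $L$-smooth.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\delta=1/(8\kappa)$.

\medskip\noindent
\emph{(1) Approximate subgradients.} Take a grid of spacing at most $\alpha$ in $[0,1+\delta]$, with $\alpha=\delta^2$ in case (a) and $\alpha=\delta^3/3$ in case (b). Define $\hat w$ like $w$, with each $\theta_i(s)$ rounded to the nearest grid point. This takes one chain call, or $O(1/\alpha)$ gradient calls. We have $\|\hat w-w\|_1\leqslant\delta L$, by the Lipschitz bound on $g_i$ in case (a), and by the argument for Eq.~(\ref{eq:shift}) in case (b).

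\medskip\noindent
\emph{(2) Iteration.} We use a standard three-sequence scheme~\cite{tseng}, whose tolerance to gradient errors on bounded sets was observed in~\cite{aspremont}. Let $\beta=2L/(n\delta)$ in case (a). In case (b) let $\beta=0$, which gives a Frank-Wolfe method. Start from $\rho^0=\sigma^0=0$. With $\gamma_j=2/(j+2)$, compute $\hat w^j$ at the point $(1-\gamma_j)\rho^j+\gamma_j\sigma^j$, and set
$$
\sigma^{j+1}\in\arg\min_{\sigma\in\K}\Big\{\langle\hat w^j,\sigma\rangle+\frac{2\beta}{j+1}\|\sigma-\sigma^j\|_2^2\Big\},\qquad
\rho^{j+1}=(1-\gamma_j)\rho^j+\gamma_j\sigma^{j+1}.
$$
All iterates may be taken piecewise constant. Each step then consists of $n$ isotonic regressions or $n$ cumulative sums.

Let $\Delta_j=F(\rho^j)-F(\rho^\ast)-\delta L$. The point $\rho^{j+1}$ differs from the query point by $\gamma_j(\sigma^{j+1}-\sigma^j)$. Proposition~\ref{prop:smooth} thus gives
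$$
\Delta_{j+1}\leqslant(1-\gamma_j)\Delta_j+\gamma_j\langle\hat w^j,\sigma^{j+1}-\rho^\ast\rangle+\gamma_j^2M_j,
$$
with $M_j=\beta\|\sigma^{j+1}-\sigma^j\|_2^2$ in case (a) and $M_j=5L/\delta^2$ in case (b). By optimality of $\sigma^{j+1}$,
$$
\langle\hat w^j,\sigma^{j+1}-\rho^\ast\rangle\leqslant\frac{2\beta}{j+1}\Big(\|\rho^\ast-\sigma^j\|_2^2-\|\rho^\ast-\sigma^{j+1}\|_2^2-\|\sigma^{j+1}-\sigma^j\|_2^2\Big).
$$
Multiply the recursion by $(j+1)(j+2)$ and sum over $j<t$. Since $\|\rho^\ast-\sigma^0\|_2^2\leqslant n$, we obtain $t(t+1)\Delta_t\leqslant8L/\delta$ in case (a), and $t(t+1)\Delta_t\leqslant20Lt/\delta^2$ in case (b). Hence $\Delta_t\leqslant\delta L$ for $t=\lceil3/\delta\rceil$ and $t=\lceil20/\delta^3\rceil$, respectively.

\medskip\noindent
\emph{(3) Output.} By Lemma~\ref{lem:round}, the curve of $\rho^t$ contains a point with error at most $6\delta L$. We query this curve on the grid. A first-order expansion at the nearest grid point estimates $H(x(u))$ within $\frac L2(\alpha/\delta)^2\leqslant\delta L/2$, for every $u$. The point with the smallest estimate has error at most $7\delta L\leqslant\varepsilon$.
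\end{proof}

\section{Discussion}

Smooth submodular functions, like convex ones, can be minimized with a number of gradients that does not depend on the dimension. In both geometries considered here, however, this number is at least the square of the convex one, up to logarithms in the $\ell_\infty$ case. For evenly smooth functions, Theorems~\ref{theo:chain} and~\ref{theo:upper} give the exact order $\Theta(L/\varepsilon)$ for the number of chain calls. The other submodular entries of Table~\ref{tab} are not tight, and several questions remain.

\begin{itemize}
\item[--] \textbf{Gradient calls}: the optimal exponent of $1/\varepsilon$ lies in $[2,6]$ for smooth functions and in $[1,3]$ for evenly smooth ones. Our algorithms traverse a whole chain at every iteration, and we do not know whether this cost can be amortized.

\item[--] \textbf{Chain calls in the $\ell_\infty$-norm}: the construction of Section~\ref{sec:local} does not resist chain calls, for which the exponent lies in $[1,3]$. Improving the lower bound in the same way would require gates that do not reveal the order of the groups.

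\item[--] \textbf{Intermediate norms}: for smoothness in the $\ell_p$-norm with $2<p<\infty$, the convex exponent is $p/(p+2)$~\cite{gn}. It would be interesting to know whether submodularity at least doubles this exponent as well.
\end{itemize}

\end{document}
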